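\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\Alg}{\mathsf A}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\Bay}{\mathfrak B}

\begin{document}

\title{Single-Prior Bayesian CVaR Regret Bounds for Episodic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Worst-case bounds on the Bayesian conditional value-at-risk (CVaR) of regret let the prior change with the number of episodes $K$. We determine how large the optimal CVaR can remain when one prior must serve every $K$. Consider time-homogeneous MDPs with $S$ states, $A$ actions, horizon $H$, and known rewards and initial law. Every prior has a summable sequence $(w_j)$ such that, at tail probability $\beta$ and $K\approx2^j$, the optimal CVaR is at most of order $H\sqrt{SAK\log(1+w_j^2/\beta^2)}$. For goal-state rewards with a fixed start, $S\ge3$, $A\ge2$ and $H\ge2\log_2(S-1)$, every summable sequence is attained by some prior. The bounds match up to universal constants once $K/\log(e/\beta)$ is large. For a three-state bandit-type class and $\beta=(\log K)^{-\theta}$, the largest fraction of the worst-case value that one prior can sustain as $K\to\infty$ is exactly $\sqrt{(1-1/\theta)_+}$.
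\end{abstract}

\begin{IEEEkeywords}
Bayesian regret, conditional value-at-risk, least favorable prior, individual lower bounds, iterated logarithm
\end{IEEEkeywords}

\section{Introduction}

The conditional value-at-risk (CVaR) of regret judges a learning algorithm by its worst runs. At risk level $\alpha\in[0,1)$, it is the mean regret over an upper tail of probability $\beta:=1-\alpha$. If the MDP is drawn from a prior $\mu$, the best value attainable in $K$ episodes is
\begin{equation}
 \Bay_{K,\alpha}(\mu):=\inf_{\Alg}\CVaR_\alpha^{\bP_{\mu,\Alg}}(R_K),
 \label{eq:bayes}
\end{equation}
where $R_K$ is the pseudo-regret and the algorithm $\Alg$ may depend on $\mu$, $K$ and $\alpha$. Bongole, Zamani, Oechtering and Skoglund \cite{source} bound the worst case
\[
 \Reg_{K,\alpha}(\cM):=\sup_\mu\Bay_{K,\alpha}(\mu)
\]
over priors on a class $\cM$. Their converse has order $H\sqrt{AK\log(1/\beta)}$ and uses a prior tuned to both $K$ and $\alpha$. A prior that describes the environment, however, does not change with the length of the experiment. We ask how strong a converse can be when $\mu$ is chosen first and $K$ then grows.

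For the upper bound, we show that an MDP is hard at $K$ episodes only if some policy has a gap near $K^{-1/2}$. An MDP has finitely many gaps, so a prior has a finite amount of hardness to divide among the dyadic ranges of $K$.

For the lower bound, we mix hard families over all gap scales and show that every such division can be realized.

\subsection{Contributions}

Theorems~\ref{thm:upper} and~\ref{thm:lower} characterize the lower bounds on \eqref{eq:bayes} that one prior can support. They match up to universal constants in $S$, $A$, $H$, $K$ and $\alpha$, under condition (T) of Section~\ref{sec:setup} and for large $K/\log(e/\beta)$.

Corollary~\ref{cor:tests} turns this into exact criteria. At a fixed risk level, one prior can force regret $\sqrt K/(\log K)^{1.01}$ for all large $K$, but none can force $\sqrt K/\log K$. For $\beta=(\log K)^{-\theta}$, one prior stays within a constant factor of the worst case if and only if $\theta>1$.

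On a three-state class containing the hard family of \cite{source}, we also find the total hardness of a prior up to universal constants (Theorem~\ref{thm:sum}) and the exact cost of fixing the prior (Theorem~\ref{thm:lil}).

\subsection{Related work}

\paragraph{Worst-case regret and its tail}
Prior-predictive CVaR converses appear in \cite{inst,source}, and the upper bound in \cite{source} rests on UCBVI \cite{azar}. The distributional bounds of Lee and Oh \cite{leeoh} can be tuned to a leading dependence $\sqrt{\log(1/\beta)}$, but carry a factor $\sqrt{\log K}$. Zamir et al.\ \cite{zamir} obtain expected regret $O(\sqrt{H^3SAK})$ for stage-dependent MDPs and large $K$. These minimax guarantees take the worst case separately at each $K$.

\paragraph{Fixed priors and individual rates}
For regular priors on bandits, the Bayes regret has order $\log^2K$ \cite{lai,atsidakou}. We allow arbitrary priors and look for the hardest one. The analogous question in supervised learning concerns individual lower bounds, for which Antos and Lugosi \cite{antos} combine hard problems across scales. Rates $o(n^{-1/2})$ for fixed distributions also occur in agnostic learning \cite{hanneke}. To our knowledge, the attainable single-prior rates have not been characterized for bandits or MDPs, even when $\alpha=0$.

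\paragraph{Proof techniques}
The converse combines the reverse-KL argument of \cite{source} with a routing tree as in \cite{domingues}. The general upper bound uses phased elimination \cite{auer}, exploration by a policy cover \cite{qiao}, and doubly robust evaluation \cite{kallus}. The index rule behind Theorem~\ref{thm:sum} is a relative of those in \cite{moss,lattimore}. Theorem~\ref{thm:lil} uses the mixing density of Robbins \cite{robbins}, inverse-gap weighting \cite{abe,foster}, and the least-mean-squares filter \cite{hassibi}.

\section{Episodic MDP Setup}
\label{sec:setup}

\subsection{Interaction and pseudo-regret}

We use the model of \cite{source}. There are $S$ states, $A$ actions and $H\ge2$ stages. The reward $r(s,a)\in[0,1]$ and the initial law $\rho$ are fixed and known. The class $\cM$ contains one MDP for every time-homogeneous kernel $P$. Before episode $k$, the learner picks a possibly randomized Markov policy $\pi_k$, and
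\[
 R_K:=\sum_{k=1}^K\bigl[V^*_{P,1}(S_{k,1})-V^{\pi_k}_{P,1}(S_{k,1})\bigr].
\]
Under $\bP_{\mu,\Alg}$, the kernel is drawn once from $\mu$ and $\Alg$ is run on it.

Let $\Pi$ be the finite set of deterministic Markov policies. For $\pi\in\Pi$, put $v_\pi(P):=\sum_s\rho(s)V^\pi_{P,1}(s)$ and $\Delta_\pi:=\max_{\pi'}v_{\pi'}(P)-v_\pi(P)$.

\subsection{Classes used for the converses}

\emph{Condition (T)} means that $S\ge3$, $A\ge2$, $H\ge2\log_2(S-1)$, all episodes start in a state $x$, and $r(s,a)=\1\{s=G\}$ for a state $G\ne x$.

The \emph{three-state class} $\cM_3$ has states $x,G,B$, with this start and these rewards. The states $G$ and $B$ are absorbing. Action $a$ moves from $x$ to $G$ with probability $p_a\in[0,1]$, and otherwise to $B$. This is a Bernoulli bandit with $A\ge2$ arms whose regret is multiplied by $H-1$.

\subsection{Conditional value-at-risk}

We use $\CVaR_\alpha(X):=\inf_t\{t+\beta^{-1}\bE(X-t)_+\}$. For $X\ge0$ and $t\ge0$, the definition and \cite[Lemma~9]{source} give
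\begin{align}
 \CVaR_\alpha(X)&\le t+\beta^{-1}\bE(X-t)_+,\label{eq:cu}\\
 \CVaR_\alpha(X)&\ge t\min\{1,\bP(X\ge t)/\beta\}.\label{eq:cl}
\end{align}

The letters $c,C$ denote positive universal constants. Constants hidden in $O(\cdot)$ may depend on $S,A,H,\rho$, but not on $P$, $\mu$, $K$ or $\alpha$.

\section{Main Results}

Put $j(K):=\lfloor\log_2K\rfloor$ and
\[
 \varphi(u):=\sqrt{\log(1+u^2)}.
\]
We have $\varphi(u)\le u$ for all $u\ge0$, $\varphi(u)\ge u/2$ for $u\le e$, and $2\log u\le\varphi(u)^2\le3\log u$ for $u\ge e$.

\subsection{Upper bound for every prior}

\begin{theorem}[Single-prior upper bound]
\label{thm:upper}
There is $\Gamma=\Gamma(S,A,H,\rho)$ with the following property. Every prior $\mu$ on $\cM$ has weights $w_j\ge0$ with $\sum_jw_j\le\Gamma$ such that
\begin{equation}
 \Bay_{K,\alpha}(\mu)\le CH\sqrt{SAK}\,\varphi\bigl(w_{j(K)}/\beta\bigr)
 \label{eq:upper}
\end{equation}
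for all $K$ and $\alpha$ with $K\ge\Gamma\log(e/\beta)$.
\end{theorem}

\begin{remark}[Upper-bound method]
The weight $w_j$ is a smoothed prior count of the policy gaps near $2^{-j/2}$. An elimination algorithm has a tail bound that is uniform over $\cM$, and a second moment that is small unless such a gap is present. Cauchy--Schwarz multiplies the two. The algorithm therefore needs confidence of order $\log(w_j/\beta)$, in place of $\log(1/\beta)$.
\end{remark}

\subsection{Matching lower bound}

\begin{theorem}[Single-prior lower bound]
\label{thm:lower}
Assume (T). For every summable sequence $w_j\ge0$, there are a prior $\mu$ on $\cM$ and a number $\Gamma'$ such that
\begin{equation}
 \Bay_{K,\alpha}(\mu)\ge cH\sqrt{SAK}\,\varphi\bigl(w_{j(K)}/\beta\bigr)
 \label{eq:lower}
\end{equation}
for all $K$ and $\alpha$ with $K\ge\Gamma'\log(e/\beta)$. If $\sum_jw_j\le1/2$, one may take $\Gamma'=32SA$. If $S=3$, the prior is supported on $\cM_3$.
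\end{theorem}

\begin{remark}[Lower-bound method]
A component of mass $w$ in a mixture must fill a tail of conditional probability $\beta/w$. The best gap for this task depends on $\beta$, so each weight is spread geometrically over the larger gaps. One prior then serves all risk levels.
\end{remark}

\begin{corollary}[Exact criteria]
\label{cor:tests}
Assume (T). In (b) and (c), let $\beta_K=1-\alpha_K$ be nonincreasing, with $\log(1/\beta_K)=o(K)$.
\begin{enumerate}
\item[(a)] Fix $\alpha$ and a positive nondecreasing function $g$. Some prior has $\Bay_{K,\alpha}(\mu)\ge g(K)$ for all large $K$ if and only if $\sum_Kg(K)K^{-3/2}<\infty$.
\item[(b)] Some prior has $\liminf_K\Bay_{K,\alpha_K}(\mu)/\sqrt K>0$ if and only if $\sum_K\beta_K/K<\infty$.
\item[(c)] Some prior has $\liminf_K\Bay_{K,\alpha_K}(\mu)/\Reg_{K,\alpha_K}(\cM)>0$ if and only if
\[
 \liminf_{K\to\infty}\frac{\log(1/\beta_K)}{\log\log K}>1.
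\]
\end{enumerate}
\end{corollary}

\subsection{Sharper results for the three-state class}

\begin{theorem}[Sum rule]
\label{thm:sum}
For all $H,A\ge2$ and $\alpha\in[0,1)$,
\[
 \frac{cH\sqrt A}{\beta}
 \le\sup_\mu\sum_{j\ge0}\frac{\Bay_{2^j,\alpha}(\mu)}{2^{j/2}}
 \le\frac{CH\sqrt A}{\beta},
\]
where $\mu$ ranges over priors on $\cM_3$.
\end{theorem}

For $\alpha=0$, the classical minimax bound \cite{moss} makes each term at most $CH\sqrt A$. Theorem~\ref{thm:sum} shows that the entire series obeys a bound of the same order.

\begin{theorem}[Iterated-logarithm law]
\label{thm:lil}
Fix $H,A\ge2$ and $\theta>0$. Let $1-\alpha_K=(\log K)^{-\theta}$ and $\kappa:=(H-1)\sqrt{(A-1)/2}$. Then
\begin{align}
 \lim_{K\to\infty}\frac{\Reg_{K,\alpha_K}(\cM_3)}{\sqrt{K\log\log K}}
 &=\kappa\sqrt\theta,\label{eq:lil1}\\
 \max_\mu\liminf_{K\to\infty}\frac{\Bay_{K,\alpha_K}(\mu)}{\sqrt{K\log\log K}}
 &=\kappa\sqrt{(\theta-1)_+},\label{eq:lil2}
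\end{align}
where $\mu$ ranges over priors on $\cM_3$. One explicit prior attains the maximum for every $\theta$.
\end{theorem}

\section{Discussion}

Placing all the weight on one index recovers the worst case. Under (T), it has order $H\sqrt{SAK\log(1/\beta)}$ once $\beta$ is small and $K/\log(1/\beta)$ is large, both depending on $S,A,H$. In that range, the converse of \cite{source} can be raised by a factor of order $\sqrt S$, and no further.

A summable sequence satisfies $w_j\le1/j$ infinitely often, while $w_j=1/(j\log^2j)$ is allowed. Fixing the prior therefore acts like multiplying the tail probability by about $\log K$. This is why $\theta$ becomes $\theta-1$ in Theorem~\ref{thm:lil}. The effect cannot be seen in bounds that lose a power of $\log K$.

The results have two main limits. The general algorithm enumerates policies, and our $\Gamma$ is exponential in $S$ and $H$. This does not affect summability or the universal constant in \eqref{eq:upper}, but it makes Theorem~\ref{thm:upper} a large-$K$ statement. In addition, the sharp sum rule and the exact constants are proved only for $\cM_3$.

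\section{Proofs}

\subsection{Upper bound}

\begin{lemma}[Simultaneous evaluation]
\label{lem:eval}
There is $\Gamma_0=\Gamma_0(S,A,H)\ge1$ with the following property. Let $\emptyset\ne\cU\subseteq\Pi$, $\ell\ge1$, and let $n\ge\Gamma_0\ell$ be an integer. Using between $n$ and $2n$ episodes, all with policies in $\cU$, one can form estimates such that
\[
 \max_{\pi\in\cU}|\hat v_\pi-v_\pi(P)|\le H\sqrt{SA\ell/n}
\]
except with probability $O(e^{-\ell})$.
\end{lemma}

\begin{proof}
\emph{Step 1: A pilot model.}
Play each $\pi\in\cU$ for $n':=\lfloor n/|\Pi|\rfloor$ episodes. Let $p$ be the probability of a given trajectory under $\pi$, and $\hat p$ its observed frequency. Chernoff's bound and $\kl(a\Vert b)\ge(\sqrt a-\sqrt b)^2$ give $|\sqrt{\hat p}-\sqrt p|\le\eta:=\sqrt{\ell/n'}$, except with probability $2e^{-\ell}$.

Choose a kernel $Q$ whose trajectory probabilities satisfy all these inequalities, or any kernel if there is none. Outside an event of probability $O(e^{-\ell})$, the true kernel satisfies them. We condition on such a pilot sample. By the Euclidean triangle inequality, every function $0\le F\le H$ of the trajectory obeys
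\begin{equation}
 \bigl|\sqrt{\bE_PF}-\sqrt{\bE_QF}\bigr|=O(\eta)
 \label{eq:hell}
\end{equation}
under any policy in $\cU$, and under any mixture of them.

\emph{Step 2: The estimator.}
For a pair $z=(s,a)$, let $d^\pi_{Q,h}(z)$ be its probability at stage $h$, and let $d^\pi_Q:=\sum_{h<H}d^\pi_{Q,h}$. Choose $\pi_z\in\cU$ maximizing $d_Q^\pi(z)$. Let $\bar\pi$ be the uniform mixture of these $SA$ policies, with occupancies $\bar d_Q$ and $\bar d_P$. Then $d^\pi_Q\le SA\,\bar d_Q$ for all $\pi\in\cU$.

With $0/0:=0$ and $Q_z:=Q(\cdot\mid z)$, define
\[
 f_\pi(z,s'):=\sum_{h<H}\frac{d^\pi_{Q,h}(z)}{\bar d_Q(z)}
 \bigl[V^\pi_{Q,h+1}(s')-Q_zV^\pi_{Q,h+1}\bigr].
\]
Let $Y_\pi$ be the sum of $f_\pi$ over the first $H-1$ transitions of an episode of $\bar\pi$. Thus $|Y_\pi|\le SAH^2$. Run $n$ independent such episodes, and let $\hat v_\pi$ be $v_\pi(Q)$ plus the average of $Y_\pi$.

\emph{Step 3: Variance.}
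Under $Q$, the terms of $Y_\pi$ are martingale differences. Cauchy--Schwarz gives
\[
 \bE_QY_\pi^2\le\sum_z\frac{d^\pi_Q(z)}{\bar d_Q(z)}
 \sum_{h<H}d^\pi_{Q,h}(z)\Var_{Q_z}(V^\pi_{Q,h+1}).
\]
Each ratio is at most $SA$. By the law of total variance, the remaining double sum is at most the variance of a return in $[0,H]$. The trajectory laws under $P$ and $Q$ differ by $O(\eta)$, so
\[
 \bE_PY_\pi^2\le SAH^2/4+O(\eta).
\]

\emph{Step 4: Bias.}
Put $D_h(z):=(P_z-Q_z)V^\pi_{Q,h+1}$. Direct computation and the simulation lemma give
\begin{align*}
 \bE_PY_\pi&=\sum_{z,\,h<H}\bar d_P(z)\frac{d^\pi_{Q,h}(z)}{\bar d_Q(z)}D_h(z),\\
 v_\pi(P)-v_\pi(Q)&=\sum_{z,\,h<H}d^\pi_{P,h}(z)D_h(z).
\end{align*}
By \eqref{eq:hell}, the two coefficients of $D_h(z)$ differ by at most
\begin{multline*}
 SA|\bar d_P(z)-\bar d_Q(z)|+|d^\pi_{P,h}(z)-d^\pi_{Q,h}(z)|\\
 =O\bigl(\eta\,\bar d_Q(z)^{1/2}+\eta^2\bigr).
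\end{multline*}
Now apply \eqref{eq:hell} to the number of visits to $z$ and to the number of transitions from $z$ to $s'$. Together these give
\[
 \bar d_Q(z)^{1/2}\bigl|\sqrt{P_z(s')}-\sqrt{Q_z(s')}\bigr|=O(\eta).
\]
Hence $\bar d_Q(z)^{1/2}|D_h(z)|=O(\eta)$, and the bias is $O(\eta^2)=O(\ell/n)$.

By Bernstein's inequality and a union bound, all errors are at most
\[
 \sqrt{(SAH^2/2+O(\eta))\,\ell/n}+O(\ell/n)
\]
except with probability $O(e^{-\ell})$. This proves the claim for large $\Gamma_0$.
\end{proof}

To measure how hard a kernel is at $K$ episodes, set
\[
 \chi(y):=\min\{y,y^{-1/2}\},\qquad
 \omega_K(P):=\sum_{\pi\in\Pi}\chi(\Delta_\pi\sqrt K),
\]
with $\chi(0):=0$. Summing two geometric series for each policy gives
\begin{equation}
 \sum_{j\ge0}\omega_{2^j}(P)\le10|\Pi|.
 \label{eq:omega}
\end{equation}
Also $\omega_K\le\sqrt2\,\omega_{2^{j(K)}}$.

\begin{lemma}[Tail and second moment]
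\label{lem:elim}
If $\ell\ge1$ and $K/\ell$ exceeds a constant depending on $S,A,H$, there is an algorithm such that, for every $P$,
\begin{align}
 \bP\bigl(R_K>CH\sqrt{SAK\ell}\bigr)&=O(e^{-\ell}),\label{eq:tail}\\
 (\bE R_K^2)^{1/2}&=O\bigl(\ell\sqrt K\,\omega_K(P)\bigr).\label{eq:moment}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: The algorithm.}
Let $I$ be the largest integer with $4^{-I}K\ge\Gamma_0\ell$. For $0\le i\le I$, put
\begin{gather*}
 \ell_i:=\ell+3i,\qquad n_i:=\lceil4^{-i}K\ell_i/\ell\rceil,\\
 \tau_i:=2^iH\sqrt{SA\ell/K}.
\end{gather*}
Then $\Gamma_0\ell_i\le n_i\le2K4^{-i}(1+3i)$.

Start with $\cU=\Pi$ and run rounds $i=I,I-1,\dots,0$. Round $i$ applies Lemma~\ref{lem:eval} with $(n_i,\ell_i)$. It then deletes the policies whose estimates are more than $2\tau_i$ below the best estimate. Since $n_0=K$, the rounds cover all $K$ episodes. For the analysis, we let them run to completion.

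Let $\cE_i$ be the event that every round $i'\ge i$ has errors at most $\tau_{i'}$. Then $\bP(\cE_i^c)=O(e^{-\ell-3i})$. On $\cE_i$, an optimal policy survives round $i$, and every survivor has gap at most $4\tau_i$.

Write $\bar R:=\sum_\pi\Delta_\pi T_\pi$, where $T_\pi$ counts the plays of $\pi$ in the first $K$ episodes. Azuma's inequality gives $R_K\le\bar R+H\sqrt{K\ell}$ except with probability $e^{-\ell}$. Also $R_K\le\bar R/\rho_{\min}$, where $\rho_{\min}$ is the least positive entry of $\rho$. It suffices to prove both bounds for $\bar R$.

\emph{Step 2: Tail.}
The choice of $I$ gives $K2^{-I}\le2\sqrt{\Gamma_0K\ell}$. On $\cE_i$, the rounds $I,\dots,i$ therefore contribute at most
\begin{align}
 &2Hn_I+\sum_{i'=i}^{I-1}8n_{i'}\tau_{i'+1}\notag\\
 &\quad\le CH\sqrt{K\ell}\left[\sqrt{\Gamma_0}\,\frac{1+I}{2^I}+\sqrt{SA}\,\frac{1+i}{2^i}\right]
 \label{eq:rounds}
\end{align}
to $\bar R$. The first term in the bracket is at most one for large $K/\ell$. Taking $i=0$ proves \eqref{eq:tail}.

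\emph{Step 3: Second moment.}
Fix $\pi$ and put $y:=\Delta_\pi\sqrt K$. If $\Delta_\pi\le4\tau_0$, then $y=O(\sqrt\ell)$, so
\[
 \Delta_\pi T_\pi\le y\sqrt K=O\bigl(\ell\sqrt K\chi(y)\bigr).
\]
Otherwise $y>1$. Let $i\le I$ be the largest index with $\Delta_\pi>4\tau_i$. Either $\Delta_\pi\le8\tau_i$, or $i=I$ and $\Delta_\pi\le H=O(\tau_I)$. In both cases $2^{-i}=O(\sqrt\ell/y)$. On $\cE_i$, the policy is deleted by the end of round $i$. Hence
\[
 \|T_\pi\|_2\le\sum_{i'\ge i}2n_{i'}+K\,\bP(\cE_i^c)^{1/2}=O(K2^{-3i/2}),
\]
and $\Delta_\pi\|T_\pi\|_2=O(\ell^{3/4}\sqrt K\,y^{-1/2})$. Summing over $\pi$ proves \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t_\ell$ be the threshold in \eqref{eq:tail}. For each $P$,
\begin{align*}
 \bE(R_K-t_\ell)_+&\le\|R_K\|_2\,\bP(R_K>t_\ell)^{1/2}\\
 &=O\bigl(e^{-\ell/4}\sqrt K\,\omega_K(P)\bigr).
\end{align*}
Set $w_j:=\Gamma_1\int\omega_{2^j}\,d\mu$. For a large enough $\Gamma_1=\Gamma_1(S,A,H,\rho)$, averaging over $\mu$ gives
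\[
 \bE(R_K-t_\ell)_+\le e^{-\ell/4}\sqrt K\,w_{j(K)}.
\]
For the algorithm with $\ell=1$, \eqref{eq:moment} likewise gives $\bE R_K\le\sqrt K\,w_{j(K)}$. By \eqref{eq:omega}, $\sum_jw_j\le10\Gamma_1|\Pi|$.

Put $u:=w_{j(K)}/\beta$. If $u\le e$, use $\ell=1$ and take $t=0$ in \eqref{eq:cu}. The CVaR is then at most $u\sqrt K\le2\sqrt K\varphi(u)$. If $u>e$, use $\ell=4\log u$ and $t=t_\ell$. The CVaR is then at most $t_\ell+\sqrt K$, which gives \eqref{eq:upper}. In both cases $\ell=O(\log(e/\beta))$, so Lemma~\ref{lem:elim} applies when $\Gamma$ is large enough.
\end{proof}

\subsection{Lower bound}

\subsubsection{Hard MDP family}

Let $D:=\lfloor\log_2(S-1)\rfloor$. Arrange $2^D-1\le S-2$ states in a complete binary tree with root $x$ and $D$ levels. At an inner node, action $1$ moves left and all other actions move right. The remaining states, including $G$ and a state $B$, are absorbing.

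An \emph{exit} is a pair of a leaf and an action. Their number $N=2^{D-1}A$ satisfies $SA/4\le N\le SA$. For $\varepsilon\in(0,1/4]$, the MDP $M_z^\varepsilon$ sends exit $z$ to $G$ with probability $1/2+\varepsilon$, and every other exit to $G$ with probability $1/2$. The remaining probability goes to $B$. Let $\mu_\varepsilon$ be uniform on these $N$ MDPs. For $S=3$, this is the prior of \cite{source}.

Let $W_z$ be the sum, over $k\le K$, of the probability that $\pi_k$ takes exit $z$. Then $\sum_zW_z=K$. Under $M_z^\varepsilon$,
\begin{equation}
 R_K=(H-D)\,\varepsilon\,(K-W_z),
 \label{eq:identity}
\end{equation}
and $H-D\ge H/2$ by (T).

\begin{lemma}[One gap scale, after \cite{source}]
\label{lem:scale}
Every algorithm satisfies
\[
 \bP_{\mu_\varepsilon,\Alg}(R_K\ge H\varepsilon K/4)\ge\tfrac14e^{-6K\varepsilon^2/N}.
\]
\end{lemma}

\begin{proof}
Let $\bP$ be the joint law of the special exit $z$ and the transcript. Under $\bQ$, keep $z$ uniform but give all exits success probability $1/2$. At most one exit has $W_z>K/2$, so $E:=\{W_z\le K/2\}$ has $\bQ(E)\ge1/2$. The chain rule gives
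\[
 \KL(\bQ\Vert\bP)=\frac KN\kl(\tfrac12\Vert\tfrac12+\varepsilon)\le\frac{3K\varepsilon^2}{N}.
\]
Data processing gives $\KL(\bQ\Vert\bP)\ge\frac12\log(1/\bP(E))-\log2$. Combine these bounds with \eqref{eq:identity}.
\end{proof}

\subsubsection{Mixing the scales}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j_0$ be the least integer with $2^{j_0}\ge16N$ and $\sum_{j\ge j_0}w_j\le1/2$. Put $\Gamma':=2^{j_0}$. If $\sum_jw_j\le1/2$, then $\Gamma'\le32SA$. For $j\ge j_0$, set
\[
 \varepsilon_j:=\sqrt{N2^{-j}},\qquad m_j:=\sum_{i\ge0}2^{-i}w_{j+i}.
\]
Then $\varepsilon_j\le1/4$ and $\sum_{j\ge j_0}m_j\le1$. Let $\mu$ give mass $m_j$ to $\mu_{\varepsilon_j}$, and any remaining mass to $\mu_{\varepsilon_{j_0}}$.

Fix $K\ge\Gamma'\log(e/\beta)$. Write $j=j(K)\ge j_0$ and $u=w_j/\beta$. For $0\le i\le j-j_0$, apply Lemma~\ref{lem:scale} to the component with gap $\varepsilon_{j-i}$. Any algorithm has $R_K\ge\frac H4\sqrt{NK2^i}$ with probability at least
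\[
 \tfrac14\,2^{-i}w_j\,e^{-12\cdot2^i}\ge w_j\,e^{-14\cdot2^i}.
\]
By \eqref{eq:cl},
\[
 \Bay_{K,\alpha}(\mu)\ge\tfrac H8\sqrt{SAK2^i}\,\min\{1,ue^{-14\cdot2^i}\}.
\]
If $u\le e^{14}$, take $i=0$ and use $\varphi(u)\le u$. Otherwise take the largest $i$ with $14\cdot2^i\le\log u$. This choice is allowed, because $\log u\le\log(1/\beta)<2^{j+1-j_0}$. The minimum then equals one, and $2^i\ge(\log u)/28\ge\varphi(u)^2/84$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tests}]
The range conditions in both theorems hold for all large $K$.

(a) By monotonicity, the series converges if and only if $\sum_jg(2^j)2^{-j/2}$ does. Necessity follows from \eqref{eq:upper} and $\varphi(u)\le u$. For sufficiency, use \eqref{eq:lower} with $w_j=Cg(2^{j+1})2^{-j/2}$. These weights tend to zero, so eventually $\varphi(w_j/\beta)\ge w_j/2$.

(b) The series converges if and only if $\sum_j\beta_{2^j}$ does. A positive lower limit forces $w_j/\beta_{2^j}$ in \eqref{eq:upper} to stay away from zero. Conversely, use \eqref{eq:lower} with $w_j=\beta_{2^j}$.

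(c) Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with a single weight $1/2$, show that $\Reg_{K,\alpha_K}(\cM)$ has order $\sqrt{K\log(e/\beta_K)}$. If the stated condition holds, take $w_j=1/(j\log^2j)$ for $j\ge2$. Then
\[
 \log(w_{j(K)}/\beta_K)=\log(1/\beta_K)-(1+o(1))\log\log K,
\]
which is eventually at least a fixed fraction of $\log(e/\beta_K)$.

Conversely, suppose the ratio has a positive lower limit. By \eqref{eq:upper}, there is $\delta\in(0,1)$ with $1+(w_j/\beta_{2^j})^2\ge(e/\beta_{2^j})^{2\delta}$ for large $j$. Hence $w_j\ge\sqrt{2\delta}\,\beta_{2^j}^{1-\delta}$. The sequence $\beta_{2^j}^{1-\delta}$ is thus summable and nonincreasing, so it is eventually at most $1/j$. The lower limit in (c) is therefore at least $1/(1-\delta)$.
\end{proof}

\subsection{Sum rule}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
For the lower bound, let $J=\lceil1/\beta\rceil$. Apply Theorem~\ref{thm:lower} with $S=3$ and $w_j=1/(2J)$ on $J$ sufficiently large indices, and use $\varphi(u)\ge u/2$.

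For the upper bound, take $t=0$ in \eqref{eq:cu} and rescale to $H=2$. It suffices to give bandit algorithms with $\sum_j2^{-j/2}\bE R_{2^j}\le C\sqrt A$ on every instance. The terms with $2^j<A$ contribute at most $C\sqrt A$, since $R_K\le K$. In the analysis, label the arms so that $0=\Delta_1\le\dots\le\Delta_A$.

\emph{Step 1: An index rule.}
For $K\ge A$, put $m:=K/A$ and $\zeta(n):=\max\{m/n,n/m\}$. Define the decreasing functions
\[
 b(n):=\frac{2\zeta(n)^{1/4}}{\sqrt n},\qquad
 \tilde b(n):=\frac{2\zeta(n)^{1/8}}{\sqrt n}.
\]
After $n$ pulls with empirical mean $\hat p_a(n)$, arm $a$ has index $U_a(n):=\hat p_a(n)+b(n)$, with $U_a(0):=\infty$. Pull an arm of largest index. Break ties by a uniformly random priority order drawn at the start.

The variables $X_a:=\sup_n|\hat p_a(n)-p_a|/\tilde b(n)$ are independent. Apply Hoeffding's maximal inequality on each block $2^im\le n<2^{i+1}m$, using that $n\tilde b(n)$ increases. For $t\ge1$, this gives
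\[
 \bP(X_a>t)\le2\sum_{i\in\mathbb Z}e^{-4t^22^{|i|/4}}\le7e^{-4t^2}\le e^{-t^2}.
\]
Let $Z_a:=\sup_n(p_a-U_a(n))_+$. We have $p_a-U_a(n)\le\tilde b(n)(X_a-\zeta(n)^{1/8})$. This is positive only if $X_a>1$ and $n>mX_a^{-8}$. Thus $Z_a\le2X_a^6m^{-1/2}\1\{X_a>1\}$, and
\begin{equation}
 \bP(Z_a>0)\le e^{-1},\qquad\bE Z_a^2\le C/m.
 \label{eq:under}
\end{equation}

\emph{Step 2: Better arms are pulled more often.}
Put $\underline U_a(n):=\min_{n'\le n}U_a(n')$, and compare equal values by priority. If $\underline U_a(n)>\underline U_{a'}(n')$, then arm $a'$ cannot complete $n'+1$ pulls before arm $a$ completes $n+1$. Hence the number $T_a$ of pulls of $a$ equals the number of its entries among the $K$ largest running minima.

Generate the outcomes by thresholding independent uniform variables. If $p_a\le p_{a'}$, exchanging these two means raises the entries of $a$ and lowers those of $a'$, so it cannot decrease $T_a$. By symmetry, $\bE T_a\le\bE T_{a'}$. Therefore
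\begin{equation}
 \bE T_a\le K/a.
 \label{eq:rank}
\end{equation}

\emph{Step 3: Underestimation.}
For each power of two $\delta$, group the arms with gaps in $(\delta,2\delta]$, and discard empty groups. Let $k_\delta\ge1$ count the arms with gap at most $\delta/2$. Let $F_\delta$ be the event that all these arms have $Z_a>\delta/4$. With $y=\delta\sqrt m$, independence and \eqref{eq:under} give
\[
 \bP(F_\delta)\le Ce^{-k_\delta}\min\{1,y^{-2}\}.
\]
The group costs at most $2K\delta$. Its contribution on $F_\delta$ to $\bE R_K/\sqrt K$ is thus at most $C\sqrt A\,e^{-k_\delta}\min\{y,1/y\}$. As $K$ runs over powers of two, $y$ runs over a geometric progression, and the sum is at most $C\sqrt A\,e^{-k_\delta}$.

If group $\delta$ is nonempty and $\delta'\ge4\delta$, then $k_{\delta'}>k_\delta$. Each value of $k_\delta$ therefore belongs to at most two groups. The total over all groups is at most $C\sqrt A$.

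\emph{Step 4: The remaining pulls.}
Let $a$ belong to group $\delta$, and now put $y=\Delta_a\sqrt m$. Outside $F_\delta$, some index always stays at or above $p_1-3\Delta_a/4$. Arm $a$ is then pulled at count $n\ge1$ only if $(1+X_a)b(n)\ge\Delta_a/4$. This forces
\[
 n\le Cm(1+X_a)^4(y^{-4/3}+y^{-4}).
\]
Together with \eqref{eq:rank}, we obtain
\begin{multline*}
 \frac{\Delta_a\bE[T_a\1_{F_\delta^c}]}{\sqrt K}\\
 \le\frac1{\sqrt K}+\frac C{\sqrt A}\min\Bigl\{\frac{Ay}{a},\,y^{-1/3}+y^{-3}\Bigr\}.
\end{multline*}
Sum over dyadic $K\ge A$, splitting at $y=(a/A)^{1/4}$. The result is at most $CA^{-1/2}(A/a)^{3/4}$. Summing over $a\le A$ gives $C\sqrt A$.
\end{proof}

\subsection{Iterated-logarithm law}

\begin{proof}[Proof of Theorem~\ref{thm:lil}]
Rescale to $H=2$. Put $\Lambda:=\log\log K$, so that $\beta=e^{-\theta\Lambda}$. Fix $\gamma>0$ and set $t_\gamma:=\kappa\sqrt{\gamma K\Lambda}$. Constants in this proof may also depend on $\gamma$.

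\emph{Step 1: Lower bounds.}
Define $\varepsilon_*$ by $2K\varepsilon_*^2(A-1)/A^2=\gamma\Lambda$, and take any $\varepsilon\in[\varepsilon_*,(1+1/\Lambda)\varepsilon_*]$. Fix an algorithm. Let $\bQ$ be its transcript law when all means equal $q:=1/2+\varepsilon/A$, and let $\bP^z$ be the law under $M_z^\varepsilon$. Some arm $z$ has $\bQ(W_z\le K/A)\ge1/A$.

Under $\bQ$, the conditional means of the increments of $\log(d\bQ/d\bP^z)$ sum to
\begin{multline*}
 W_z\kl(q\Vert\tfrac12+\varepsilon)+(K-W_z)\kl(q\Vert\tfrac12)\\
 =(2+o(1))\frac{\varepsilon^2}{A^2}\bigl[(A-1)^2W_z+K-W_z\bigr].
\end{multline*}
When $W_z\le K/A$, this is at most $(\gamma+o(1))\Lambda$. The martingale remainder has variance $O(K\varepsilon^2)=O(\Lambda)$, so it exceeds $\Lambda^{3/4}$ with probability $o(1)$. Changing measure gives $\bP^z(W_z\le K/A)\ge e^{-(\gamma+o(1))\Lambda}$. On this event, \eqref{eq:identity} gives $R_K\ge\varepsilon_*K(A-1)/A=t_\gamma$. Hence
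\[
 \bP_{\mu_\varepsilon,\Alg}(R_K\ge t_\gamma)\ge e^{-(\gamma+o(1))\Lambda},
\]
uniformly in $\Alg$ and $\varepsilon$. Using \eqref{eq:cl} for every $\gamma<\theta$ proves the lower half of \eqref{eq:lil1}.

Let $\mu^\star$ mix the priors $\mu_\varepsilon$ with the probability density
\[
 \frac1{\varepsilon\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2},
 \qquad0<\varepsilon<e^{-e}.
\]
The interval above has mass $e^{-(1+o(1))\Lambda}$. For every $0<\gamma<\theta-1$, it follows that $\Bay_{K,\alpha_K}(\mu^\star)\ge t_\gamma$ for all large $K$. This proves the lower half of \eqref{eq:lil2}, which is trivial when $\theta\le1$.

\emph{Step 2: Localization.}
Run the algorithm of Lemma~\ref{lem:elim} on the $A$ arms with $\ell=\Lambda^{5/4}$, and stop after round $i=\lceil\frac14\log_2\Lambda\rceil$. This takes $o(K)$ episodes. Put $\tau:=\tau_i=O(\Lambda^{7/8}K^{-1/2})$ and $\cE:=\cE_i$. On $\cE$, the regret so far is $o(\sqrt{K\Lambda})$ by \eqref{eq:rounds}. The set $\cU$ of survivors then contains a best arm $a^*$, and all its gaps are at most $4\tau$.

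Only survivors are played afterwards. Arms with gap at most $4\tau$ cost at most $4K\tau$, and Step~3 of Lemma~\ref{lem:elim} applies to all other arms. Thus $\|R_K\|_2\le\Lambda^{O(1)}\sqrt K$, and
\begin{equation}
 \bE[R_K\1_{\cE^c}]\le\Lambda^{O(1)}\sqrt K\,e^{-\ell/2}.
 \label{eq:fail}
\end{equation}

\emph{Step 3: Play among the survivors.}
Maintain a vector $u_k\in\mathbb R^{\cU}$ in the box of radius $\tau$ around the last estimates, starting at its center. On $\cE$, this box contains $p=(p_a)_{a\in\cU}$. With $\lambda:=\sqrt{(A-1)K/(2\gamma\Lambda)}$, draw $a_k$ from
\[
 q_k(a):=\frac1{4\lambda(\nu_k-u_k(a))},
\]
where $\nu_k>\max_au_k(a)$ makes the probabilities sum to one. After observing $Y_k\in\{0,1\}$, add $\sigma(Y_k-u_k(a_k))$ to coordinate $a_k$, where $\sigma:=\tau/\sqrt K$. Project onto the box to obtain $u_{k+1}$.

Condition on a history of Step~2 that lies in $\cE$. The definition of $q_k$ gives
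\[
 u_k(a^*)-\langle q_k,u_k\rangle=\frac{|\cU|-1/q_k(a^*)}{4\lambda}.
\]
For $f:=p-u_k$, Cauchy--Schwarz and the AM--GM inequality give
\[
 f(a^*)-\langle q_k,f\rangle\le\frac{1/q_k(a^*)-1}{4\lambda}+\lambda\langle q_k,f^2\rangle.
\]
Put $b_k:=u_k(a_k)-p_{a_k}$. Adding the two displays shows that $\Delta_{a_k}-\lambda b_k^2$ has conditional mean at most $(A-1)/(4\lambda)$. Its absolute value is at most $\Lambda^{O(1)}K^{-1/2}$. By Azuma's inequality, for large $K$,
\begin{equation}
 \sum_k\Delta_{a_k}\le\frac{(A-1)K}{4\lambda}+\lambda\sum_kb_k^2+\sqrt K
 \label{eq:igw}
\end{equation}
except with probability $e^{-\gamma\Lambda}$.

With $\xi_k:=Y_k-p_{a_k}$, the projected update satisfies
\[
 \|u_{k+1}-p\|^2\le\|u_k-p\|^2+2\sigma b_k(\xi_k-b_k)+O(\sigma^2).
\]
Summing gives $\sum b_k^2\le\sum b_k\xi_k+O(\tau\sqrt K)$, and $\tau\sqrt K=o(\Lambda)$. Hoeffding's lemma gives $\bE\exp(4\sum b_k\xi_k-2\sum b_k^2)\le1$. Except with probability $e^{-\gamma\Lambda}$, we therefore have $\sum b_k\xi_k\le\frac12\sum b_k^2+\gamma\Lambda/4$, and so
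\[
 \sum_kb_k^2\le(\gamma/2+o(1))\Lambda.
\]
Inserting this into \eqref{eq:igw} gives a deterministic threshold $t=(1+o(1))t_\gamma$ with $\bP(\cE,\,R_K>t)\le2e^{-\gamma\Lambda}$ on every instance.

\emph{Step 4: Averaging over the prior.}
On $\cE$, we always have $R_K\le\Lambda^{O(1)}\sqrt K$. If no gap lies in $(K^{-1/2},4\tau]$, then $R_K\le t$ on $\cE$ for large $K$. Let $\psi_K$ be the prior probability that some gap lies in this interval. By \eqref{eq:cu} and \eqref{eq:fail},
\[
 \Bay_{K,\alpha_K}(\mu)\le t+\Lambda^{O(1)}\sqrt K\,e^{\theta\Lambda}
 \bigl(\psi_Ke^{-\gamma\Lambda}+e^{-\ell/2}\bigr).
\]
If $\gamma>\theta$, the last term is $o(\sqrt K)$ uniformly in $\mu$. This completes \eqref{eq:lil1}.

Now fix $\mu$. For large $K$, a gap $\Delta$ in the interval has $\chi(\Delta\sqrt K)\ge1/\Lambda$, so $\psi_K\le\Lambda\int\omega_K\,d\mu$. By \eqref{eq:omega}, $\int\omega_{2^j}\,d\mu\le1/j$ for infinitely many $j$. Along these values $K=2^j$, we have $\psi_K\le\Lambda e^{-\Lambda}$. The last term is then $o(\sqrt K)$ for every $\gamma>(\theta-1)_+$, which completes \eqref{eq:lil2}.
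\end{proof}

\section{Conclusion}

Under (T) and for large $K/\log(e/\beta)$, summable sequences describe the Bayesian CVaR converses that a single prior can support, up to universal constants. A prior can stay least favorable, up to a constant factor, only if the tail probability falls faster than $(\log K)^{-1-\delta}$ for some $\delta>0$. For the three-state class, we obtained a sharp sum rule and the exact cost of fixing the prior. Whether the sum rule holds on the full tabular class with $H\sqrt{SA}$ in place of $H\sqrt A$ is left open.

\begin{thebibliography}{99}

\bibitem{source}
R.~Bongole, A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``Worst-case Bayesian CVaR regret bounds for episodic Markov decision processes,'' arXiv:2610.28157, 2026.

\bibitem{inst}
R.~Bongole, T.~J. Oechtering, and M.~Skoglund, ``Instantiating Bayesian CVaR lower bounds in interactive decision making problems,'' arXiv:2604.12519, 2026.

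\bibitem{azar}
M.~G. Azar, I.~Osband, and R.~Munos, ``Minimax regret bounds for reinforcement learning,'' in \emph{Proc. ICML}, 2017.

\bibitem{leeoh}
H.~Lee and M.~Oh, ``Unified framework of distributional regret in multi-armed bandits and reinforcement learning,'' arXiv:2605.05102, 2026.

\bibitem{zamir}
G.~Zamir, V.~Boone, M.~Zurek, and Y.~Chen, ``Closing the log gap: Minimax-optimal regret for episodic RL,'' arXiv:2610.40165, 2026.

\bibitem{lai}
T.~L. Lai, ``Adaptive treatment allocation and the multi-armed bandit problem,'' \emph{Ann. Statist.}, vol.~15, 1987.

\bibitem{atsidakou}
A.~Atsidakou, B.~Kveton, S.~Katariya, C.~Caramanis, and S.~Sanghavi, ``Finite-time logarithmic Bayes regret upper bounds,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{antos}
A.~Antos and G.~Lugosi, ``Strong minimax lower bounds for learning,'' \emph{Machine Learning}, vol.~30, 1998.

\bibitem{hanneke}
S.~Hanneke and M.~Xu, ``Universal rates of ERM for agnostic learning,'' in \emph{Proc. COLT}, 2025.

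\bibitem{domingues}
O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko, ``Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited,'' in \emph{Proc. ALT}, 2021.

\bibitem{auer}
P.~Auer and R.~Ortner, ``UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem,'' \emph{Period. Math. Hungar.}, vol.~61, 2010.

\bibitem{qiao}
D.~Qiao, M.~Yin, M.~Min, and Y.-X. Wang, ``Sample-efficient reinforcement learning with $\log\log(T)$ switching cost,'' in \emph{Proc. ICML}, 2022.

\bibitem{kallus}
N.~Kallus and M.~Uehara, ``Double reinforcement learning for efficient off-policy evaluation in Markov decision processes,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\bibitem{moss}
J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. COLT}, 2009.

\bibitem{lattimore}
T.~Lattimore, ``Refining the confidence level for optimistic bandit strategies,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.

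\bibitem{robbins}
H.~Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.

\bibitem{abe}
N.~Abe and P.~M. Long, ``Associative reinforcement learning using linear probabilistic concepts,'' in \emph{Proc. ICML}, 1999.

\bibitem{foster}
D.~J. Foster and A.~Rakhlin, ``Beyond UCB: Optimal and efficient contextual bandits with regression oracles,'' in \emph{Proc. ICML}, 2020.

\bibitem{hassibi}
B.~Hassibi, A.~H. Sayed, and T.~Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~44, 1996.

\end{thebibliography}

\end{document}
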